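# Inherited parameter pavings and the complexity of nonconvex semi-infinite problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the total cost of solving semi-infinite problems globally, lower-level programs included. The numbers $n$ of variables and $m$ of parameters are fixed, and real operations have unit cost. The objective is $C^2$. The constraint is $\varphi(x,y)+h(y)\le0$ for all $y\in Y$, where $\varphi$ is $C^2$, $Y$ is any set of $N$ points in a box, and $h$ is arbitrary. If the mixed Hessian of $\varphi$ has rank at least $r$ everywhere, a subdivision algorithm with inherited parameter pavings reaches optimality and feasibility tolerance $\varepsilon$ in $N+\varepsilon^{-(n+m-r)/2}$ operations, up to logarithmic factors. The same exponent holds when $Y$ is a box and $h=0$, and no deterministic algorithm improves it in the worst case. Without any rank condition, for $m\le n$, the algorithm encloses the whole lower-level value function at a cost that is optimal up to logarithmic factors on each instance, given a factor two of slack in the derivative bounds. For $n=m$ and an invertible mixed Hessian, a variant solves all lower-level programs on uniform $N$-point grids exactly in $O(N\log N)$ operations.

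*Keywords:* Semi-infinite programming, branch-and-bound, complexity, parameter paving, $c$-transform

## 1. Introduction

We consider semi-infinite programs (SIP)

$$f^*=\min\{f(x):x\in[0,1]^n,\ g(x)\le0\},\tag{1}$$

whose semi-infinite constraint (SIC) is defined by the lower-level program

$$g(x)=\max_{y\in Y}\tilde g(x,y),\qquad \tilde g(x,y)=\varphi(x,y)+h(y).\tag{2}$$

The objective $f$ and the *coupling* $\varphi$ are twice continuously differentiable on $[0,1]^n$ and $[0,1]^{n+m}$. No convexity or concavity is assumed. The parameter set is either a finite set $Y\subseteq[0,1]^m$ of $N\ge1$ points with arbitrary weights $h(y)$, or the box $[0,1]^m$ with $h=0$. The second case reduces to the first.

**Example 1.** *A surface has been scanned, and $h(y)$ is its height above $y\in Y\subseteq[0,1]^2$. A tool with a strongly convex $C^2$ profile $T$, placed at $x$, avoids the surface if $h(y)-T(x-y)\le0$ for all $y\in Y$. Checking one position requires reading all $N$ heights. The lower-level program can also be completely degenerate: if $h(y)=T(x_0-y)$, every parameter is a maximizer at $x_0$. Nevertheless, on uniform grids, Theorem 12 checks $N$ positions exactly in $O(N\log N)$ operations, instead of the $N^2$ of enumeration.*

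Global methods for SIPs fall into two main families. Discretization methods [6, 20, 11] alternate between finite relaxations and lower-level programs. Their analyses bound the number of iterations [21, 27] or give local rates under regularity assumptions [25], leaving aside the cost of the global subproblems.

The second family uses branch-and-bound [5]. Marendet, Goldsztejn, Chabert and Jermann [17] attach to each decision box a paving that contains its lower-level maximizers. Subboxes inherit this paving, so neighboring lower-level programs share their work. Their aim is to let a solver handle a SIC like an ordinary constraint. They prove convergence and report good timings, but give no complexity bound. Analyses of the cluster effect [14] and instance-dependent bounds for certified optimization [4] concern problems without a lower level.

This raises the question of how much work can be shared. Minimizing a $C^2$ function of $n$ variables to accuracy $\varepsilon$ takes about $\varepsilon^{-n/2}$ evaluations in the worst case [22], and one lower-level program on a box takes about $\varepsilon^{-m/2}$. Does a SIP cost the product of these numbers, or only their sum?

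The map $h\mapsto g$ is also, up to signs, the $c$-transform of optimal transport. Fast algorithms for it are known in special cases. In one dimension, monotonicity of the maximizers gives linear or nearly linear time [1, 10, 16]. This extends to grids when the coupling is a sum of one-dimensional couplings [13, Section 4.1]. For bilinear couplings and scattered points, nearly optimal approximation algorithms are given in [3, 9]. Hierarchical searches are used in practice for general couplings [24], but we know of no nearly linear worst-case bound for them in dimension two or more.

In this paper, we keep the inherited pavings of [17], replace their refinement rules, and obtain the following results. The dimensions are fixed, and $\tilde O$ hides powers of $\log(2/\varepsilon)$.

1. If $\nabla^2_{xy}\varphi$ has rank at least $r$ everywhere, the SIP is solved with optimality and feasibility tolerance $\varepsilon$ in $\tilde O(N+\varepsilon^{-(n+m-r)/2})$ operations, uniformly in $Y$ and $h$ (Theorem 10). The exponent is optimal for deterministic algorithms (Theorem 14). Full rank therefore gives the sum of the two costs, while the absence of a rank condition gives their product.
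2. For a $C^3$ coupling and almost every bilinear perturbation of it, the exponent is at most $(\max\{n,m\}+\sqrt{n+m})/2$ (Corollary 11).
3. The algorithm produces a table that encloses $g(x)$ within $\varepsilon$ at any $x$ in $\tilde O(1)$ operations. For finite $Y$ and $m\le n$, the cost of this table is optimal up to logarithmic factors among deterministic algorithms *on each instance* that satisfies the derivative bounds with a factor two to spare (Theorems 7 and 13). No rank condition is needed.
4. On uniform $N$-point grids, the $c$-transform of any $C^2$ coupling with invertible mixed Hessian is computed exactly in $O(N\log N)$ operations (Theorem 12).

None of these results requires a constraint qualification or isolated maximizers.

Section 2 fixes the cost model and presents two convex tools. Section 3 describes the algorithm, and Section 4 proves the upper and lower complexity bounds. Section 5 proves the second tool.

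## 2. Background

### 2.1. Cost model

The symbol $|\cdot|$ denotes the Euclidean norm or the associated operator norm. An instance is *normalized* if the gradients and Hessians of $f$ and $\varphi$ have norm at most $1$. We assume this throughout, since it only amounts to rescaling by a known derivative bound. We take $0<\varepsilon\le1$.

Arithmetic operations, comparisons, square roots, and rounding to an integer or to a power of two have unit cost. So do reading a value of $h$ and evaluating $f$, $\varphi$ or their gradients at a point. Implicit constants depend only on the dimensions unless stated otherwise.

An *$\varepsilon$-solution* of (1) is either a correct declaration of infeasibility, or a point $x$ with $g(x)\le\varepsilon$ and $f(x)\le f^*+\varepsilon$. Here $f^*=+\infty$ for an infeasible problem.

**Remark 2.** *Let $Y=[0,1]^m$ and $h=0$. As in [26], replace $Y$ by the grid $\{0,1/K,\dots,1\}^m$, with $K=\lceil\sqrt{m/\varepsilon}\,\rceil$. Rounding a maximizer to this grid changes only coordinates in which the partial derivative vanishes. Hence $g$ decreases by at most $m/(8K^2)\le\varepsilon/8$. An $\varepsilon/2$-solution for the grid is thus an $\varepsilon$-solution for the box, and $N=O(\varepsilon^{-m/2})$. From now on, $Y$ is finite unless stated otherwise.*

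### 2.2. The ellipsoid method with inexact minorants

Let $F$ be convex and continuous on a cube $Z\subseteq\mathbb R^d$, with $\max F-\min F\le V$. An *$\eta$-oracle* returns, for $z\in Z$, an affine function $\lambda$ such that $\lambda\le F$ on $Z$ and $\lambda(z)\ge F(z)-\eta$. The next lemma adapts the central-cut and shallow-cut ellipsoid methods [12, Chapter 3].

**Lemma 3.** *With $O(\log(2+V/\eta))$ oracle calls and operations, one can compute:*

*(a) a point $\hat z\in Z$ and a number $v$ such that*
$$v-\eta\le\min_Z\hat F\le\min_Z F\le F(\hat z)\le v+\eta,$$
*where $\hat F$ is the maximum of the returned minorants;*

*(b) an ellipsoid that contains $\{z\in Z:F(z)\le\min F+\eta\}$, and whose concentric copy of ratio $1/((d+1)\sqrt d)$ lies in $\{z\in Z:F(z)\le\min F+4\eta\}$.*

*Proof.* (a) Start from the ball circumscribed about $Z$. At a center $z_k\in Z$, keep the half-space $\lambda_k\le\lambda_k(z_k)$. At a center outside $Z$, cut with a face of $Z$. Let $v=\min_k\lambda_k(z_k)$, attained at $\hat z$. Only the first inequality needs a proof. It is immediate if some $\lambda_k$ is constant, and we then stop.

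Otherwise, let $\theta=\eta/(2\eta+V)$ and stop when the ellipsoid has volume less than $\theta^d\operatorname{vol}Z$. Let $z^\circ$ minimize $\hat F$. Some point $z'$ of $(1-\theta)z^\circ+\theta Z$ has been removed by a minorant, so
$$v<\hat F(z')\le(1-\theta)\min\hat F+\theta(v+\eta+V).$$
This gives $\min\hat F\ge v-\eta$.

(b) Let $t=v+2\eta\in[\min F+\eta,\min F+3\eta]$, and restart from the same ball. Write the current ellipsoid as $\{c_0+B_0z:|z|\le1\}$, and test the $2d$ points $c_0\pm B_0e_j/(d+1)$.

If all lie in $Z$ and have minorant values at most $t$, then $F\le t+\eta$ on their convex hull. This hull contains the required copy. Otherwise, a face of $Z$ or a half-space $\lambda\le t$ separates one of these points from $\{F\le t\}$. This shallow cut reduces the volume by a factor depending only on $d$. The process stops in time because $\{F\le t\}$ contains a copy of $Z$ of ratio $\min\{1,\eta/V\}$. □

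### 2.3. Maxima of affine functions

**Proposition 4.** *Let $\ell_1,\dots,\ell_N$ be affine functions with slopes of norm $O(1)$, on a cube $X\subseteq\mathbb R^d$ of side $O(1)$. Let $u=\max_i\ell_i$ and $0<\tau\le1$. In $\tilde O(N+\tau^{-d/2})$ operations one can build a table that returns, for any $x\in X$, an index $i$ with $\ell_i(x)\ge u(x)-\tau$ in $\tilde O(1)$ operations. Here $\tilde O$ hides powers of $\log(2/\tau)$.*

Arya, da Fonseca and Mount [3] build closely related structures, with a term $\tau^{-d/2-\alpha}$ for any $\alpha>0$. We need a maximizing index and only logarithmic losses, so a proof is given in Section 5.

## 3. Refinement of parameter pavings

The cost of the algorithm depends on the size of the sets
$$S(\delta)=\{(x,y)\in[0,1]^n\times Y:\ g(x)-\tilde g(x,y)\le\delta^2\}.$$
Let $\nu(\delta)$ be the largest number of points of $S(\delta)$ at mutual distances at least $\delta$. We define the *contact number*
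$$\mathcal N(\varepsilon)=\max_{\delta\ge\sqrt\varepsilon}\nu(\delta).$$
Every $x$ has a maximizer, so $\varepsilon^{-n/2}\le\mathcal N(\varepsilon)=O(\varepsilon^{-(n+m)/2})$.

The algorithm proceeds by levels $\delta=1,\frac12,\frac14,\dots$ At each level it holds a list of pairs $P=([x],[y])$ of dyadic cubes of side $\delta$. Their midpoints are denoted by $a$ and $b$, and both cubes have radius at most
$$w=\tfrac12\delta\sqrt{n+m}.$$
The cubes paired with $[x]$ form its paving $\mathcal Y_{[x]}$. The list is *valid* if, for every dyadic cube $[x]$ of that level,
$$\operatorname*{argmax}_{y\in Y}\tilde g(x,y)\subseteq\bigcup\mathcal Y_{[x]}\qquad\text{for all }x\in[x].\tag{3}$$
This is the requirement imposed in [17]. The initial list, which contains only the pair of unit cubes, is valid.

A cube $[y]$ may contain many points and belong to many pavings, and one paving may contain many cubes. We must therefore process a pair without scanning either $Y\cap[y]$ or $\mathcal Y_{[x]}$. The next two subsections replace these scans by queries to tables shared by all pairs.

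### 3.1. Representative parameters

Given $P$, define on the whole set $Y$
$$Q_P(y)=h(y)+\nabla_y\varphi(a,b)^T(y-b)-2|y-b|^2.$$
A *representative* of $P$ is a point $y_P\in Y$ with $Q_P(y_P)\ge\max_YQ_P-w^2$. It need not lie in $[y]$.

Up to a term independent of $y$, the number $Q_P(y)$ is the value at $s=\nabla_y\varphi(a,b)+4b\in[-1,5]^m$ of the affine function
$$s\mapsto s^Ty+h(y)-2|y|^2.\tag{4}$$
These $N$ functions do not depend on $P$. A single table from Proposition 4 therefore provides all representatives.

**Lemma 5.** *For all $x\in[x]$ and $y\in Y\cap[y]$,*
$$\tilde g(x,y)\le\tilde g(x,y_P)+5w^2-|y_P-b|^2.$$

*Proof.* For any $y'\in Y$, Taylor's formula and $|x-a|\le w$ give
$$|\varphi(x,y')-\varphi(x,b)-\nabla_y\varphi(a,b)^T(y'-b)|\le w|y'-b|+\tfrac12|y'-b|^2\le\tfrac12w^2+|y'-b|^2.$$
Hence
$$Q_P(y')+|y'-b|^2-\tfrac12w^2\le\tilde g(x,y')-\varphi(x,b)\le Q_P(y')+3|y'-b|^2+\tfrac12w^2.$$
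For $y'=y$, the right-hand side is at most $Q_P(y_P)+\frac92w^2$. The left inequality for $y'=y_P$ completes the proof. □

### 3.2. Rejection test

We associate with $P$ the paraboloid
$$\pi_P(x)=\tilde g(a,y_P)+\nabla_x\varphi(a,y_P)^T(x-a)-\tfrac12|x-a|^2.$$
It satisfies $\pi_P\le\tilde g(\cdot,y_P)$ on all of $[0,1]^n$, and $\pi_P\ge\tilde g(\cdot,y_P)-w^2$ on $[x]$. Let $\hat g$ be the maximum of the $\pi_P$ over the entire list. If the list is valid, Lemma 5 yields
$$\hat g\le g\le\hat g+6w^2.\tag{5}$$

The functions $\pi_P(x)+\frac12|x|^2$ are affine with bounded slopes. We build their table with accuracy $\min\{1,w^2\}$. All differences $\pi_{P'}-\pi_P$ are affine, so $\hat g-\pi_P$ is convex and this table is a $w^2$-oracle for it. Lemma 3(a) then computes, in $\tilde O(1)$ operations, a number $v_P$ with
$$\Big|v_P-\min_{[x]}(\hat g-\pi_P)\Big|\le w^2.$$
The pair $P$ is kept if
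$$|y_P-b|^2\le5w^2\quad\text{and}\quad v_P\le7w^2,\tag{6}$$
and rejected otherwise.

**Proposition 6.** *Applied to a valid list, test (6) preserves validity and keeps $O(\nu(4w))$ pairs.*

*Proof.* Suppose that $[y]$ contains a maximizer for some $x\in[x]$. Lemma 5 gives
$$g(x)-\tilde g(x,y_P)+|y_P-b|^2\le5w^2.$$
This proves the first condition in (6). It also gives $\hat g(x)-\pi_P(x)\le6w^2$, which proves the second.

Now let $P$ be any kept pair. Some $x\in[x]$ satisfies $\hat g(x)-\pi_P(x)\le8w^2$. By (5), $g(x)-\tilde g(x,y_P)\le14w^2$. Thus $(x,y_P)$ belongs to $S(4w)$, and it lies within $\sqrt6\,w$ of $(a,b)$.

Fix a maximal $4w$-separated subset of $S(4w)$. It has at most $\nu(4w)$ points, and $(a,b)$ is within $7w$ of one of them. A ball of radius $7w$ contains $O(1)$ midpoints of the current level, which proves the count. □

### 3.3. Cost of the algorithm

At each level, the algorithm computes the representatives and the table of $\hat g$. It stops if $16w^2\le\varepsilon$. Otherwise it applies test (6) and replaces every kept pair by its $2^{n+m}$ children, which preserves validity.

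**Theorem 7.** *For every normalized instance with $|Y|=N$, the following are obtained in $\tilde O(N+\varepsilon^{-m/2}+\mathcal N(\varepsilon))$ operations:*

*(i) a table that returns, for any $x\in[0,1]^n$, an interval of width at most $\varepsilon$ containing $g(x)$ and an $\varepsilon$-maximizer of (2), in $\tilde O(1)$ operations and without evaluating $\varphi$ or $h$;*

*(ii) an $\varepsilon$-solution of (1).*

*Proof.* There are $O(\log(2/\varepsilon))$ levels, and $w^2>\varepsilon/64$ at all of them. The table of (4) is therefore built once, with accuracy $\varepsilon/64$, in $\tilde O(N+\varepsilon^{-m/2})$ operations.

The test is applied only when $4w>\sqrt\varepsilon$. By Proposition 6, every list then has $O(\mathcal N(\varepsilon))$ pairs. Each table of $\hat g$ costs $\tilde O(\mathcal N(\varepsilon)+w^{-n})=\tilde O(\mathcal N(\varepsilon))$, and each pair costs $\tilde O(1)$.

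By (5), the last table returns for $x$ a pair $P$ with
$$g(x)-7w^2\le\pi_P(x)\le\tilde g(x,y_P)\le g(x).$$
This proves (i).

For (ii), consider a cube $[x]$ of the last level. For each pair $P$ with this first component, let
$$\lambda_P(x)=\tilde g(a,y_P)+\nabla_x\varphi(a,y_P)^T(x-a)-\tfrac12w^2.$$
Lemma 5 gives $\max_P\lambda_P\le g\le\max_P\lambda_P+6w^2$ on $[x]$. Minimize $f(a)+\nabla f(a)^T(x-a)$ over $[x]$ subject to all $\lambda_P\le0$. In fixed dimension, this takes time linear in the number of constraints [19], hence $O(\mathcal N(\varepsilon))$ for all cubes together.

If all these linear programs are infeasible, so is (1). Otherwise, the solution with the least linearized objective satisfies $g(x)\le6w^2$ and $f(x)\le f^*+w^2$. □

**Remark 8.** *The constraints $\lambda_P\le-6w^2$ define a restriction of the SIC. If $\{g\le-\varepsilon\}$ is nonempty, they give at the same cost an exactly feasible point with objective at most $\min\{f:g\le-\varepsilon\}+\varepsilon$.*

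## 4. Complexity of SIPs

### 4.1. Rank of the coupling

Let $M=\nabla^2_{xy}\varphi$. We say that $\varphi$ *has rank at least $r$* if $\operatorname{rank}M\ge r$ at every point of $[0,1]^{n+m}$, and we write
$$D=n+m-r\ge\max\{n,m\}.$$
For $r\ge1$, compactness provides two constants. The first is a lower bound $\sigma\in(0,1]$ on the $r$-th singular value of $M$. The second is a number $J$ of subcubes covering the domain, on each of which $M$ stays within $\sigma/2$ of its midpoint value. For $r=0$ we set $\sigma=J=1$. The algorithm does not use $r$, $\sigma$ or $J$.

The next estimate rests on Minty's change of variables. McCann, Pass and Warren [18] and Pass [23] used this argument to bound the dimension of optimal transport plans. Carlier, Pegon and Tamanini [8] gave a quantitative form for invertible $M$. We need a packing version.

**Proposition 9.** *If $\varphi$ has rank at least $r$, then $\nu(\delta)=O(J\sigma^{-r/2}\delta^{-D})$ for $\delta\le1$, uniformly in $Y$ and $h$.*

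*Proof.* The case $r=0$ is trivial. Let $(x,y)$ and $(x',y')$ be points of $S(\delta)$ in the same subcube, and let $(\xi,\zeta)$ be their difference. We have
$$[\tilde g(x,y)-\tilde g(x,y')]+[\tilde g(x',y')-\tilde g(x',y)]=\xi^T\bar M\zeta,\tag{7}$$
where $\bar M=\int_0^1\!\int_0^1M(x'+s\xi,y'+t\zeta)\,ds\,dt$. The weights $h$ cancel in this identity. Each bracket is at least $-\delta^2$.

Let $M_0$ be the midpoint value of $M$. The quadratic form $\xi^TM_0\zeta$ has $r$ eigenvalues at most $-\sigma/2$, and all its eigenvalues are at most $1/2$. Let $W$ be spanned by $r$ corresponding eigenvectors, and write $(\xi,\zeta)=v+e$ with $v\in W$ and $e\perp W$. Then
$$-2\delta^2\le\xi^T\bar M\zeta\le-\tfrac\sigma2|v|^2+\tfrac12|e|^2+\tfrac\sigma4(|v|^2+|e|^2)\le-\tfrac\sigma4|v|^2+|e|^2.$$
Thus $|e|\le\delta$ implies $|v|^2\le12\delta^2/\sigma$.

Cover the projection of the subcube onto $W^\perp$ by $O(\delta^{-D})$ cells of diameter $\delta$. By the last implication, a $\delta$-separated subset of $S(\delta)$ has $O(\sigma^{-r/2})$ points of the subcube above each cell. Summing over cells and subcubes gives the bound. □

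Since $\nu(\delta)=O(1)$ for $\delta>1$, Theorem 7, Proposition 9 and Remark 2 give the main upper bound.

**Theorem 10.** *Let the instance be normalized and let $\varphi$ have rank at least $r$. The table and the $\varepsilon$-solution of Theorem 7 are obtained in*
$$\tilde O\big(N+\varepsilon^{-(n+m-r)/2}\big)$$
*operations, with a constant depending only on $n,m,\sigma,J$. For $Y=[0,1]^m$ and $h=0$, the bound holds without the term $N$.*

In particular, when $r=m\le n$, a SIP with a box of parameters has the same exponent $n/2$ as the minimization of $f$ alone. Full rank is a restrictive condition, but a slightly smaller rank is generic.

**Corollary 11.** *Let $\varphi$ be $C^3$, and let $k\le\min\{n,m\}$ be the largest integer with $k(|n-m|+k)\le n+m$, so that $k\le\sqrt{n+m}$. For almost every $A\in\mathbb R^{n\times m}$, SIPs with coupling $\varphi(x,y)+x^TAy$ have their $\varepsilon$-solutions computed in $\tilde O(N+\varepsilon^{-(\max\{n,m\}+k)/2})$ operations. The constant depends on $\varphi$ and $A$, but not on $Y$, $h$ or the normalized objective.*

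*Proof.* The matrices $R$ of rank $\min\{n,m\}-j$ form a manifold of codimension $j(|n-m|+j)$. For $j>k$, the locally Lipschitz map $(x,y,R)\mapsto R-M(x,y)$ has a domain of dimension less than $nm$, so its image is null. For $A$ outside these images, the coupling has rank at least $\min\{n,m\}-k$. Rescale and apply Theorem 10. □

### 4.2. Exact maximizers on grids

When the points are evenly spread, direct scans can replace the tables. The resulting algorithm uses no derivatives.

**Theorem 12.** *Let $\varphi$ be normalized and have rank at least $r$, and let $K\ge2$. Let $X\subseteq[0,1]^n$ and $Y\subseteq[0,1]^m$ have $O(1)$ points in every cube of side $1/K$. For arbitrary $h$, the exact value $g(x)$ and an exact maximizer are computed for all $x\in X$ in $O(K^{n+m-r}\log K)$ operations, with a constant depending also on $\sigma$ and $J$. For uniform $N$-point grids and $n=m=r$, this is $O(N\log N)$.*

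*Proof.* Use the same levels, distributing the points of $X$ and $Y$ among the cubes. Discard pairs with an empty cube, and require (3) only for $x\in X$.

For each pair, let $y_P$ maximize $\tilde g(a,\cdot)$ over $Y\cap[y]$. Identity (7) holds for any two points and $|\bar M|\le1$. Therefore
$$\tilde g(x,y)\le\tilde g(x,y_P)+2w^2\qquad(x\in[x],\ y\in Y\cap[y]).$$
For each $x\in X$, compute $\hat g(x)=\max_P\tilde g(x,y_P)$ over the pairs of its cube. Then $\hat g\le g\le\hat g+2w^2$ on $X$. Keep $P$ if $\tilde g(x,y_P)\ge\hat g(x)-2w^2$ for some $x\in X\cap[x]$.

A pair that contains a point of $X$ and one of its maximizers is kept. Every kept pair meets $S(2w)$, so by Proposition 9 each list has $O(\delta^{-D})$ pairs. For $\delta\ge1/K$, a pair costs
$$O\big((K\delta)^n+(K\delta)^m\big)=O\big((K\delta)^D\big)$$
operations. Each level thus costs $O(K^D)$. At the last level with $\delta\ge1/K$, every cube has $O(1)$ points, and we evaluate all remaining candidates. □

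### 4.3. Lower bounds

In this subsection, algorithms are deterministic and know $Y$. An *evaluation* reads one value of $h$, or the value and derivatives of $\varphi$ at one point. All other operations are free. Both proofs use the classical device of hiding a bump [22], and the first follows the instance-wise use of that device in [4].

**Theorem 13.** *Consider an algorithm that, for every normalized instance on $Y$, outputs a description of a function uniformly within $\varepsilon$ of $g$, with no further access to $\varphi$ or $h$. On each instance with $|\nabla\varphi|\le\frac12$ and $|\nabla^2\varphi|\le\frac12$, it makes $\Omega(N+\mathcal N(\varepsilon))$ evaluations. Hence Theorem 7(i) is optimal up to logarithmic factors on each such instance, provided that $m\le n$ or $N\ge\varepsilon^{-m/2}$.*

*Proof.* Every weight must be read, since an unread one could be arbitrarily large.

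Fix a smooth function $\chi\ge0$ supported in the open unit ball of $\mathbb R^{n+m}$, with $\chi(0)=\theta>0$ and with gradient and Hessian of norm at most $\frac12$. Let $\delta\ge\sqrt\varepsilon$ and $R=2\delta/\sqrt\theta$. If $R>1$, then $\nu(\delta)=O(1)$ and there is nothing more to prove.

Otherwise, let $z=(x,y)\in S(\delta)$. Adding $R^2\chi((\cdot-z)/R)$ to $\varphi$ keeps the instance normalized and raises $g(x)$ by at least $3\delta^2>2\varepsilon$. One output cannot be correct for both instances, so some evaluation lies within $R$ of $z$. An evaluation is within $R$ of only $O(1)$ points of a $\delta$-separated set. Hence there are $\Omega(\nu(\delta))$ evaluations.

The last assertion follows from $\mathcal N(\varepsilon)\ge\varepsilon^{-n/2}$. □

Solving one SIP can be easier than enclosing $g$ everywhere. In the worst case it is not.

**Theorem 14.** *Let $0\le r\le\min\{n,m\}$, let $\varepsilon$ be small enough, and suppose that every point of $[0,1]^m$ is within $\sqrt\varepsilon$ of $Y$. Computing $\varepsilon$-solutions for normalized couplings of rank at least $r$ requires $\Omega(N+\varepsilon^{-(n+m-r)/2})$ evaluations in the worst case, even with $f=0$, $J=1$ and $\sigma\ge1/(8n)$. For $Y=[0,1]^m$ and $h=0$, the bound holds without the term $N$.*

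*Proof.* Let $\kappa=1/(8n)$, $h=0$ and $\varphi_0=-\kappa\sum_{j\le r}(x_j-y_j)^2$. This instance is feasible, and raising any one weight enough makes $g>\varepsilon$ everywhere. For finite $Y$, all $N$ weights must therefore be read.

Let $K=\lfloor1/(C\sqrt\varepsilon)\rfloor$ for a large constant $C\ge4$, and divide $[0,1]^{n+m}$ into cubes of side $1/K$. Call a cube $P$ *diagonal* if its midpoint $z_P=(a,b)$ satisfies $a_j=b_j$ for $j\le r$. There are $K^D$ diagonal cubes.

Fix a smooth $\chi\ge0$ that equals $1$ on $[-\frac34,\frac34]^{n+m}$ and is supported in $(-1,1)^{n+m}$. Given a bit $\beta_P$ for each diagonal cube, define
$$\varphi(z)=\varphi_0(z)+3\varepsilon\sum_P\beta_P\,\chi(K(z-z_P)).$$
At most $2^{n+m}$ supports contain a given point. The added term thus has gradient and Hessian of norm $O(C^{-2})$, which is at most $\kappa/4$ for large $C$. The mixed Hessian of $\varphi_0$ is constant, with $r$ singular values equal to $2\kappa$. All these instances therefore belong to the stated class.

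Suppose that all bits above some decision cube vanish. Then its midpoint is feasible, and the algorithm must return a point.

Suppose instead that every decision cube has a nonzero bit above it. Given $x$, take such a cube above $x$, with midpoint $(a,b)$. Choose $y\in Y$ within $\sqrt\varepsilon$ of $(x_1,\dots,x_r,b_{r+1},\dots,b_m)$. Then $g(x)\ge\varphi(x,y)\ge3\varepsilon-\kappa\varepsilon>\varepsilon$, so the algorithm must declare infeasibility.

An evaluation reveals at most $2^{n+m}$ bits. An adversary sets each newly revealed bit to $0$, except the last one above a decision cube, which is set to $1$. Both cases remain possible until all $K^D$ bits are revealed. □

## 5. Construction of the tables

This section proves Proposition 4. A table of accuracy $\tau$ is used to group slopes that behave alike, and one scan per group yields a table of accuracy $\tau/2$. The groups play the role of the Macbeath regions in [3]. The use of a regularized function sampled on a grid follows the polytope approximation of Bronshteyn and Ivanov [7].

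### 5.1. Grouping slopes

Let $F$ be convex and continuous on a cube $Z\subseteq\mathbb R^d$. For $s\in\mathbb R^d$, define
$$\gamma_s(z)=F(z)-s^Tz-\min_{z'\in Z}(F(z')-s^Tz'),\qquad C_t(s)=\{z\in Z:\gamma_s(z)\le t\}.$$
We need two lemmas. The first is an integral counterpart of the cap counts in [2]. Its proof uses the logarithmic Laplace transform in the manner of Klartag [15].

**Lemma 15.** *For $t>0$, we have $\int_{\mathbb R^d}(\operatorname{vol}C_t(s))^2\,ds=O(t^d\operatorname{vol}Z)$.*

*Proof.* Let $\Lambda(s)=t\log\int_Z\exp((s^Tz-F(z))/t)\,dz$. Consider the probability density on $Z$ proportional to $\exp(-\gamma_s/t)$, and let $\Sigma_s$ be its covariance matrix. Its mean is $\nabla\Lambda(s)\in Z$, and $\nabla^2\Lambda(s)=\Sigma_s/t$ is positive definite. Hence $\nabla\Lambda$ is injective, and a change of variables gives
$$\int\det\Sigma_s\,ds\le t^d\operatorname{vol}Z.$$
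The density is at most $\mathrm e/\operatorname{vol}C_t(s)$. By Markov's inequality, half of its mass lies in an ellipsoid of volume $O(\sqrt{\det\Sigma_s})$. Therefore $\operatorname{vol}C_t(s)=O(\sqrt{\det\Sigma_s})$. □

**Lemma 16.** *Suppose that $F$ has an $\eta$-oracle. One application of Lemma 3(b) and $O(1)$ further operations assign to a slope $s$ a* key *$(B,c,\omega)$, where $B$ is lower triangular with positive diagonal. With $\Pi=c+B[-L,L]^d$, for a constant $L$ depending only on $d$, the following hold:*

*(i) $C_\eta(s)\subseteq\Pi$;*

*(ii) if $s$ and $s'$ have the same key, then $(s-s')^Tz$ varies by at most $\eta/40$ on $\Pi$;*

*(iii) the sum of $\det B$ over any set of distinct keys is $O(\operatorname{vol}Z)$.*

*Proof.* Apply Lemma 3(b) to $F(z)-s^Tz$. Write the ellipsoid as $\{c_0+B_0z:|z|\le1\}$, with $B_0$ lower triangular with positive diagonal. Round this diagonal down to powers of two, obtaining a diagonal matrix $\Delta$.

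Subtracting integer multiples of earlier rows from each row gives $\Delta^{-1}B_0=UH$. Here $U$ is integer and lower triangular with unit diagonal, and $H$ is lower triangular with diagonal entries in $[1,2)$ and other entries in $[-1,1]$. Both $H$ and $H^{-1}$ are bounded.

Set $B=\Delta U$, so that $B_0=BH$, and $c=B\lfloor B^{-1}c_0\rfloor$. For suitable constants $L,\alpha>0$, we obtain (i) and
$$c_0+\alpha B[-1,1]^d\subseteq C_{4\eta}(s).\tag{8}$$
Finally, set $\omega=\lfloor80dL\,B^Ts/\eta\rfloor$. This gives (ii).

For (iii), consider a key obtained from a slope $s_0$, and define its cell
$$G=\{s:\lfloor80dL\,B^Ts/\eta\rfloor=\omega\}.$$
The volume of $G$ is a constant times $\eta^d/\det B$. Let $s\in G$, let $z_0$ minimize $\gamma_{s_0}$, and put $e(z)=(s-s_0)^T(z-z_0)$. On $C_\eta(s_0)$ we have $|e|\le\eta/40$. Convexity along segments from $z_0$ extends this to $|e|\le\max\{\eta,\gamma_{s_0}\}/40$ on $Z$. Consequently, $\gamma_s=\gamma_{s_0}-e+\mu$ for some $\mu\in[0,\eta/40]$, and
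$$C_{\eta/2}(s)\subseteq C_\eta(s_0),\qquad C_{4\eta}(s_0)\subseteq C_{5\eta}(s).$$
By convexity, $C_{\eta/2}(s)$ contains a copy of $C_{5\eta}(s)$ of ratio $1/10$. With (8), this shows that
$$C_{\eta/2}(s)\text{ lies in }\Pi\text{ and contains a translate of }\tfrac{\alpha}{10}B[-1,1]^d.\tag{9}$$

Next we show that a slope $s$ lies in $O(1)$ cells. Suppose it lies in the cells of $(B,c,\omega)$ and $(B',c',\omega')$. By (9), the matrices $B^{-1}B'$ and $B'^{-1}B$ and the vector $B^{-1}(c'-c)$ are bounded. The diagonal of $B^{-1}B'=U^{-1}\Delta^{-1}\Delta'U'$ is that of $\Delta^{-1}\Delta'$, so it consists of powers of two bounded away from zero. Since $U^{-1}$, $U'$, $B^{-1}c$ and $B'^{-1}c'$ are integer, all entries of $B^{-1}B'$ and $B^{-1}(c'-c)$ are bounded integer multiples of a fixed power of two. This leaves $O(1)$ choices for $(B',c')$, and $s$ then determines $\omega'$.

Using (9), the bounded overlap and Lemma 15, we conclude that
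$$\eta^d\sum\det B=O\Big(\sum\int_G(\operatorname{vol}C_{\eta/2}(s))^2ds\Big)=O(\eta^d\operatorname{vol}Z).\qquad\square$$

### 5.2. Proof of Proposition 4

After rescaling, $X=[-1,1]^d$ and $\ell_i(x)=p_i^Tx+h_i$ with $p_i\in[-1,1]^d$. A *$\tau$-selector* is a procedure that returns, for $x\in X$, an index with $\ell_i(x)\ge u(x)-\tau$. Returning an index of largest $h_i$ is a $2d$-selector. We start from $\tau=2d$ and halve $\tau$ repeatedly.

Consider the Moreau envelope and its complement,
$$F_1(z)=\min_{x\in X}\big(u(x)+\tfrac12|z-x|^2\big),\qquad F_2(z)=\tfrac12|z|^2-F_1(z).$$
Both are convex on $\mathbb R^d$, with $1$-Lipschitz gradients. Put $\check\ell_i(z)=\ell_i(z)-\frac12|p_i|^2$. The identity
$$\ell_i(x)+\tfrac12|z-x|^2-\check\ell_i(z)=\tfrac12|z-x-p_i|^2\tag{10}$$
shows that $\check\ell_i\le F_1$. Moreover, if $\ell_i(x)=u(x)$, then the two nonnegative functions of $z$
$$F_1(z)-\check\ell_i(z)\qquad\text{and}\qquad E_x(z)=u(x)+\tfrac12|z-x|^2-F_1(z)\tag{11}$$
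vanish at $z=x+p_i$. Up to constants, they are $F_1(z)-p_i^Tz$ and $F_2(z)-x^Tz$.

Any nonnegative function $e$ on $\mathbb R^d$ with $1$-Lipschitz gradient satisfies $|\nabla e|^2\le2e$, and hence
$$e(z')\le2e(z)+|z'-z|^2.\tag{12}$$
Let $Z=[-2-2d,2+2d]^d$ and $\rho=\sqrt\tau/2$. Let $\Gamma\subseteq Z$ be a uniform grid, of mesh comparable to $\rho$, with a point within $\rho$ of every point of $Z$.

*Step 1: from a $\tau$-selector to a table.* For each $z\in\Gamma$, apply Lemma 3(a) to $x\mapsto u(x)+\frac12|z-x|^2$ on $X$. The oracle returns the selected $\ell_i$ plus the tangent plane of the quadratic. Store the resulting point $x_z$, the number $v_z$, and the list $I_z$ of selected indices. This takes $\tilde O(\tau^{-d/2})$ selector calls.

Let $F_1^{z}\le F_1$ be the envelope formed with the indices of $I_z$ only. Then
$$v_z-\tau\le F_1^{z}(z)\le F_1(z)\le u(x_z)+\tfrac12|z-x_z|^2\le v_z+\tau.\tag{13}$$
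Store also the tangent plane of $F_1^{z}$ at $z$. It is found in $\tilde O(1)$ operations by enumerating the active sets of a quadratic program in fixed dimension. This plane is a global minorant of $F_1$, and
$$z'\mapsto\tfrac12|z|^2-v_z-\tau+x_z^T(z'-z)$$
is a global minorant of $F_2$. By (13), both have error at most $2\tau$ at $z$. By (12), looking up a nearest grid point gives $\eta$-oracles for $F_1$ and $F_2$ on $Z$, with $\eta=5\tau$.

*Step 2: answering a query from the table.* Given $x\in X$, apply Lemma 3(a) to $F_2(z)-x^Tz$. This finds a point where $E_x\le10\tau$. By (12), a nearest grid point $z$ satisfies $E_x(z)\le21\tau$. Using (13),
$$\max_{i\in I_z}\ell_i(x)\ge F_1^z(z)-\tfrac12|z-x|^2\ge u(x)-E_x(z)-2\tau\ge u(x)-23\tau.$$
The table is thus a $23\tau$-selector, at $\tilde O(1)$ operations per query.

*Step 3: from the table to a $\tau/2$-selector.* Call a key *thick* if $LB_{kk}\ge\rho$ for every $k$. This holds whenever $\Pi$ contains a ball of radius $\rho$, as one sees by projecting onto the first $k$ coordinates. For a thick key, nested loops over the coordinates list $\Gamma\cap\Pi$ in $O(\det B/\rho^d)$ operations, because $B$ is triangular. By Lemma 16(iii), there are $O(\tau^{-d/2})$ distinct thick keys, and scanning all of them costs $O(\tau^{-d/2})$. We store thick keys in a balanced search tree.

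First compute the key of each $p_i$ for $F_1$. For each thick key, retain an index with the largest value $\check\ell_i(c)$ and scan $\Gamma\cap\Pi$. At each $z\in\Gamma$, record the index $j(z)$ with the largest $\check\ell_j(z)$ among those scanned there, or any index if there is none. Define
$$\psi_x(z)=\check\ell_{j(z)}(z)-\tfrac12|z-x|^2.$$
By (10), $\psi_x(z)\le\ell_{j(z)}(x)$.

Given a query $x$, compute the key of $x$ for $F_2$. If this key is new, scan $\Gamma\cap\Pi$ and store with the key a point maximizing $\psi_x$. In all cases return $j(\bar z)$, where $\bar z$ is the stored point.

To bound the error, let $\ell_i(x)=u(x)$. The ball of radius $\rho$ about $x+p_i$ lies in $Z$, and both functions in (11) are at most $\rho^2/2\le\eta$ on it. By Lemma 16(i), this ball lies in the set $\Pi$ of the key of $p_i$ and in that of the key of $x$. Both keys are therefore thick.

Let $z^*$ be a grid point in this ball. Lemma 16(ii) gives $\check\ell_{j(z^*)}(z^*)\ge\check\ell_i(z^*)-\eta/40$, so by (10)
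$$\psi_x(z^*)\ge u(x)-\rho^2/2-\eta/40.$$
The point $\bar z$ was chosen for a query $x'$ with the same key as $x$. The difference $\psi_x(z)-\psi_{x'}(z)$ is $(x-x')^Tz$ plus a constant. A second use of Lemma 16(ii) gives
$$\ell_{j(\bar z)}(x)\ge\psi_x(\bar z)\ge\psi_x(z^*)-\eta/40\ge u(x)-\tfrac38\tau.$$

We have obtained a $\tau/2$-selector that answers any $q$ queries in $\tilde O(N+\tau^{-d/2}+q)$ operations in total. By Step 1, the next table costs $\tilde O(N+\tau^{-d/2})$. After logarithmically many halvings, $23\tau$ is below the required accuracy, and Step 2 answers the queries. □

## 6. Conclusion

For $C^2$ data in fixed dimension, the rank of the mixed Hessian determines the worst-case cost of a SIP: the exponent is $(n+m-r)/2$. Inherited pavings attain this cost up to logarithmic factors, for boxes as well as for arbitrary finite parameter sets and weights. A single paving may be very large, but the rank condition bounds the total size of all pavings at each level.

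The analysis assumes exact real arithmetic, its constants grow quickly with the dimensions, and the algorithms have not been implemented. The grid algorithm of Theorem 12 needs only function values and scans, so it is the natural first candidate for experiments. Optimality on each instance concerns the enclosure of the whole constraint, not the solution of one given SIP. Smoother function classes and generalized SIPs, where $Y$ depends on $x$, are not covered by the optimality results.

## References

[1] Aggarwal, A., Klawe, M., Moran, S., Shor, P., Wilber, R., 1987. Geometric applications of a matrix-searching algorithm. Algorithmica 2.

[2] Arya, R., Arya, S., da Fonseca, G. D., Mount, D. M., 2022. Optimal bound on the combinatorial complexity of approximating polytopes. ACM Transactions on Algorithms 18.

[3] Arya, S., da Fonseca, G. D., Mount, D. M., 2017. Near-optimal ε-kernel construction and related problems. Symposium on Computational Geometry. arXiv:1703.10868.

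[4] Bachoc, F., Cesari, T., Gerchinovitz, S., 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS.

[5] Bhattacharjee, B., Lemonidis, P., Green, W. H., Barton, P. I., 2005. Global solution of semi-infinite programs. Mathematical Programming 103.

[6] Blankenship, J. W., Falk, J. E., 1976. Infinitely constrained optimization problems. Journal of Optimization Theory and Applications 19.

[7] Bronshteyn, E. M., Ivanov, L. D., 1975. The approximation of convex sets by polyhedra. Siberian Mathematical Journal 16.

[8] Carlier, G., Pegon, P., Tamanini, L., 2023. Convergence rate of general entropic optimal transport costs. Calculus of Variations and PDE 62. arXiv:2206.03347.

[9] Chan, T. M., 2018. Applications of Chebyshev polynomials to low-dimensional computational geometry. Journal of Computational Geometry 9.

[10] Corrias, L., 1996. Fast Legendre–Fenchel transform and applications to Hamilton–Jacobi equations and conservation laws. SIAM Journal on Numerical Analysis 33.

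[11] Djelassi, H., Mitsos, A., 2017. A hybrid discretization algorithm with guaranteed feasibility for the global solution of semi-infinite programs. Journal of Global Optimization 68.

[12] Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

[13] Jacobs, M., Léger, F., 2020. A fast approach to optimal transport: the back-and-forth method. Numerische Mathematik 146. arXiv:1905.12154.

[14] Kannan, R., Barton, P. I., 2017. The cluster problem in constrained global optimization. Journal of Global Optimization 69.

[15] Klartag, B., 2006. On convex perturbations with a bounded isotropic constant. Geometric and Functional Analysis 16.

[16] Lucet, Y., 1997. Faster than the fast Legendre transform, the linear-time Legendre transform. Numerical Algorithms 16.

[17] Marendet, A., Goldsztejn, A., Chabert, G., Jermann, C., 2020. A standard branch-and-bound approach for nonlinear semi-infinite problems. European Journal of Operational Research 282.

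[18] McCann, R. J., Pass, B., Warren, M., 2012. Rectifiability of optimal transportation plans. Canadian Journal of Mathematics 64.

[19] Megiddo, N., 1984. Linear programming in linear time when the dimension is fixed. Journal of the ACM 31.

[20] Mitsos, A., 2011. Global optimization of semi-infinite programs via restriction of the right-hand side. Optimization 60.

[21] Mutapcic, A., Boyd, S., 2009. Cutting-set methods for robust convex optimization with pessimizing oracles. Optimization Methods and Software 24.

[22] Nemirovski, A. S., Yudin, D. B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

[23] Pass, B., 2012. On the local structure of optimal measures in the multi-marginal optimal transportation problem. Calculus of Variations and PDE 43.

[24] Schmitzer, B., Schnörr, C., 2013. A hierarchical approach to optimal transport. Scale Space and Variational Methods in Computer Vision.

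[25] Seidel, T., Küfer, K.-H., 2019. An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. arXiv:1910.13798.

[26] Still, G., 2001. Discretization in semi-infinite programming: the rate of convergence. Mathematical Programming 91.

[27] Turan, E. M., Jäschke, J., Kannan, R., 2023. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219.
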